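# Uniqueness of Hidden Langevin Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Ay and Crutchfield reduced every generator of a hidden stochastic process to a minimal form, and expected minimal generators of a process to be unique up to isomorphism. We study this question, without genericity assumptions, for overdamped Langevin dynamics in a smooth potential. The state is sampled at unit times through an unknown finite-valued measurement, which may be noisy and is continuous almost everywhere. On flat tori we classify observational equivalence completely: two such generators have the same output exactly when they agree up to a rigid motion of the covering space and decoupled, unmeasured coordinates. Their reductions are then isomorphic and coincide with the causal-state reduction. In Euclidean space, among generators with a bounded detector, the output determines the dimension, and it determines a minimal generator up to a rigid motion. Explicit examples mark the limits of these results. In $\mathbb R^4$, two equivalent generators can have nonisomorphic reductions. With state-dependent mobility, one process can have minimal generators on closed manifolds of different dimensions.

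## I. Introduction

A system in thermal equilibrium may have many coordinates while an experiment records a single bit: whether, at each sampling time, the system lies in some region. A long record reveals the law of this bit sequence. We ask whether that law reveals the system. The number of coordinates, the energy landscape, the region and the detector noise are all unknown.

This is an instance of what Ay and Crutchfield [1] call the *Reverse Modeling Problem*. We solve it for periodic Langevin dynamics, and for minimal Langevin dynamics in Euclidean space with a bounded detector. In both cases competing generators are taken from the same class. The theorems cover all smooth potentials, including the symmetric and degenerate ones common in physical models.

### A. Background

In Ref. [1] a generator is a Markov kernel that updates an internal state and emits a symbol. It is reduced in two steps. Internal-event reduction retains the smallest σ-algebra on which the kernel still operates. Internal-state reduction then merges states whose transitions agree on that σ-algebra.

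Two questions are left open there. One is whether minimal generators of a given process are isomorphic. The other is when the reduction agrees with causal-state reduction, which merges states having the same law of future outputs. Agreement is proved in Ref. [1] for deterministic dynamics.

Uniqueness requires a restriction on the generators. It fails for finite hidden Markov models [2, 3], even for those of least state entropy [4], and for linear Gaussian systems [5]. Our restriction consists of two physical assumptions: detailed balance and additive noise.

### B. Related Work

For deterministic systems, Takens [6] reconstructs the state from a generic observable, and Sussmann [7] proves uniqueness of minimal analytic realizations.

The closest stochastic results concern *scenery reconstruction*, in which a known random walk reads an unknown coloring [8]. Gross [9] treats a known Lévy process on a known torus, observed through the indicator of an open set with null boundary. He obtains reconstruction in every dimension for Brownian motion with a suitable drift, and reconstruction up to reflection for symmetric processes in dimension one. Theorem 4.2 includes driftless Brownian motion in every dimension. It also allows the dimension, the torus and an arbitrary potential to be unknown.

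The boundary control method recovers a manifold from wave data resolved pointwise on a known boundary or open set [10, 11]. We have no such set, but we borrow the method's main idea: unique continuation makes metric neighborhoods visible to the operator. Our use of it is close to Belishev's wave spectrum [12]. The partitions that result are fibers of submetries, studied systematically by Kapovitch and Lytchak [13]. Other borrowed ideas are credited where they are used.

### C. Outline

Section II defines the generators and states the problem. Section III shows that equivalent generators share a σ-algebra of internal events, closed under two geometric operations. Section IV derives the uniqueness theorems from these operations. Section V gives counterexamples outside their hypotheses. We close with a discussion and possible applications.

## II. Langevin Generators

Fix a finite output alphabet $\Sigma$. Let $M$ be a complete connected Riemannian manifold without boundary, and let $V$ be a smooth function such that $\mu=e^{-V}\mathrm{vol}$ is a probability measure. The operator $L=\Delta-\nabla V\cdot\nabla$ generates a reversible diffusion with time-one transition operator $P=e^{L}$.

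A *measurement* is a family $e=(e_a)_{a\in\Sigma}$ of nonnegative Borel functions that sum to one and are continuous almost everywhere. The number $e_a(x)$ is the probability of reading $a$ in state $x$. Partitions with null boundaries and continuous noisy sensors are both included.

**Definition 2.1.** The kernel
$$T(x,A\times\{a\})=P(e_a1_A)(x)$$
is a *diffusive generator*. Its *output* is the process that it generates from $\mu$. Two generators are *equivalent* if their outputs have the same law.

We call $T$ a *Langevin generator* if $M$ is a flat torus $\mathbb R^n/\Lambda$ (the *periodic* case) or $\mathbb R^n$ (the *confined* case). The internal dynamics is then
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t .$$
A measurement on $\mathbb R^n$ is a *bounded detector* if it is constant outside a bounded set but is not almost everywhere constant.

Any sampling interval and any constant positive definite mobility matrix can be brought to this form by a linear change of coordinates.

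Put
$$\psi=e^{-V/2},\qquad q=\frac{\Delta\psi}{\psi},\qquad H=-\psi L\psi^{-1}=-\Delta+q .$$
We use the following standard facts [14]. On $L^2(M,\mathrm{vol})$ the operator $H$ is nonnegative and essentially self-adjoint on $C_c^\infty$, and its kernel is spanned by $\psi$. The operator $P$ has a smooth positive kernel and maps $L^2(\mu)$ to continuous functions. The output probabilities are
$$\Pr(a_1\cdots a_m)=\langle\psi,\;e_{a_1}e^{-H}e_{a_2}\cdots e^{-H}e_{a_m}\psi\rangle. \tag{1}$$

We recall the reductions of Ref. [1]. Let $\sigma_Q(T)$ be the smallest σ-algebra $\mathcal A$ of Borel sets such that $T(\cdot,A\times\{a\})$ is $\mathcal A$-measurable for all $A\in\mathcal A$ and $a\in\Sigma$. The *reduction* of $T$ restricts $T$ to $\sigma_Q(T)$ and merges states whose restricted transitions agree. We call $T$ *minimal* if no two states are merged.

The *future probabilities* of a state $x$ are the numbers $(Pe_{a_1}\cdots Pe_{a_m}1)(x)$. They are $\sigma_Q(T)$-measurable and agree at merged states. *Causal-state reduction* merges all states with the same future probabilities.

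**Problem Statement 2.2.** *Determine when two Langevin generators are equivalent. Are equivalent minimal generators isomorphic? When does the reduction agree with causal-state reduction?*

## III. Transformation Rules for Equivalent Generators

We begin with the linear consequences of equivalence. The argument is a self-adjoint version of the usual one in realization theory [3, 15]. Let $W$ be the smallest closed subspace of $L^2(M)$ that contains $\psi$ and is invariant under $e^{-H}$ and all $e_a$. Primes refer to a second generator.

**Proposition 3.1.** *If the diffusive generators $T$ and $T'$ are equivalent, there is a partial isometry $U:L^2(M)\to L^2(M')$, with initial space $W$ and range $W'$, such that*
$$U\psi=\psi',\qquad Ue_a=e_a'U,\qquad U\varphi(H)=\varphi(H')U$$
*for all bounded Borel functions $\varphi$.*

*Proof.* Write $K=e^{-H}$. By summing Eq. (1) over intermediate symbols, we may replace each factor $K$ by any positive power of $K$. The polynomials $p_j(K)=I-(I-K)^j$ have no constant term. They are contractions and converge strongly to $I$, since $K$ is an injective positive contraction. So the output determines $\langle\psi,w\psi\rangle$ for every word $w$ in the self-adjoint operators $K$ and $e_a$.

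It therefore determines all inner products between the vectors $w\psi$, and $w\psi\mapsto w'\psi'$ extends to a unitary map $W\to W'$. Extend it by zero on $W^\perp$. The result intertwines $e_a$ with $e_a'$ and $K$ with $K'$. The spectral theorem gives the last identity. ∎

**Lemma 3.2.** *Let $M$ be compact and let $f$ be smooth with $f\psi\in W$. Then $f$ is a uniform limit of linear combinations of future probabilities.*

*Proof.* The closed span of the vectors $e_{a_1}K\cdots Ke_{a_m}\psi$ contains $\psi$ and is invariant under each $e_aK$. It is thus invariant under $K$, under $e_ap_j(K)$, and in the limit under $e_a$. So it equals $W$.

Since $P:L^2(\mu)\to C(M)$ is bounded, the conclusion holds for $Pg$ whenever $g\psi\in W$. In particular it holds for eigenfunctions of $L$ in $\psi^{-1}W$. The expansion of $f$ in eigenspaces of $L$ converges uniformly and has its terms in $\psi^{-1}W$. ∎

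For the rest of this section and the next, $T$ and $T'$ are equivalent Langevin generators. We work on the disjoint union $X=M\sqcup M'$, placing its two parts at infinite distance. A function on $X$ acts by multiplication on both $L^2$ spaces. We regard $e_a$ and $q$ as functions on $X$, and often drop primes from operators.

The Borel sets $A\subseteq X$ with $U1_A=1_AU$ form a σ-algebra containing the Borel null sets. We call these sets, and the functions measurable with respect to them, *shared*. A bounded real function $f$ is shared exactly when $Uf=fU$. In that case $fU^*=U^*f$ too, so
$$f\psi=U^*(f\psi')\in W,\qquad \int_M f\,d\mu=\int_{M'}f\,d\mu' . \tag{2}$$
The functions $e_a$ are shared. Two rules produce further shared functions.

The first uses Tataru's unique continuation theorem [16] in its usual global form [10]: if $q(x)$ is smooth and a smooth solution of $(\partial_t^2-\Delta+q)u=0$ on $\mathbb R\times\mathbb R^n$ vanishes on $(-r,r)\times G$, with $G$ open, then $u(0,x)=0$ whenever $d(x,G)<r$. By lifting, the same holds on flat tori.

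**Proposition (Distance Rule) 3.3.** *If $G\subseteq X$ is nonempty, open and shared, then $d(\cdot,G)$ is shared.*

*Proof.* By Eq. (2), $G$ meets both parts of $X$. Put $C_t=\cos(t\sqrt H)$. On either part,
$$L^2(\{d(\cdot,G)\ge r\})=\bigcap_{|t|<r}\ker(1_GC_t). \tag{3}$$
The inclusion "$\subseteq$" is finite propagation speed. For the converse, let $v$ belong to the right side. Set $v_\epsilon=\int\chi_\epsilon(s)C_sv\,ds$, where $\chi_\epsilon$ is an even mollifier supported in $(-\epsilon,\epsilon)$. Then $C_tv_\epsilon$ is a smooth solution of the wave equation that vanishes on $G$ for $|t|<r-\epsilon$. Hence $v_\epsilon=0$ where $d(\cdot,G)<r-\epsilon$. Let $\epsilon\to0$.

Both $U$ and $U^*$ intertwine the operators $1_GC_t$. They therefore map the two subspaces (3) into each other, and so $U$ intertwines the orthogonal projections onto them. ∎

Write $x\sim y$ if all continuous shared functions agree at $x$ and $y$. This is a closed equivalence relation on $X$. We call its classes *leaves* and unions of leaves *saturated*.

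**Proposition 3.4.**

1. *A continuous function is shared exactly when it is constant on leaves.*
2. *Every leaf $F$ meets both $M$ and $M'$, and $d(\cdot,F)$ is shared.*
3. *Each $e_a$ agrees almost everywhere with a Borel function that is constant on leaves.*

*Proof.* Among the continuous shared functions with values in $[0,1]$, choose a sequence that is dense for locally uniform convergence. It defines a continuous map $\Phi:X\to[0,1]^{\mathbb N}$ whose fibers are the leaves.

1. A closed saturated set is the preimage of its image under $\Phi$. That image is σ-compact, so the set is shared. Apply this to sublevel sets.

2. Let $F=\Phi^{-1}(b)$, and let $G_j$ be the preimage of the open ball of radius $1/j$ about $b$. Closed balls in $X$ are compact, so the shared functions $d(\cdot,G_j)$ increase to $d(\cdot,F)$. This limit is finite on one part of $X$. By Eq. (2) it is finite on the other.

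3. For rational $c$, let $G_c$ be the interior of $\{e_a>c\}$. It differs from $\{e_a>c\}$ by a null set and so is shared. Its closure is saturated by Proposition 3.3. The function $\sup\{c:x\in\overline{G_c}\}$ is constant on leaves and equals $e_a(x)$ at every continuity point. ∎

From now on we use these versions of the $e_a$. Part 2 has the following consequence:
$$x\sim y\ \Longrightarrow\ \text{for each }\tilde x\text{ there is }\tilde y\sim\tilde x\text{ with }d(y,\tilde y)\le d(x,\tilde x). \tag{4}$$
In particular, the distance to a saturated set is constant on leaves, and the closure of a saturated set is saturated.

Let $\mathcal D$ be the space of shared $C^1$ functions with locally Lipschitz gradient. *These functions separate leaves.* Indeed, for $f=\min\{1,d(\cdot,F)\}$, the functions
$$x\mapsto\sup_z\inf_y\Big(f(y)+\frac{d(y,z)^2}{2\epsilon}-\frac{d(x,z)^2}{\epsilon}\Big),$$
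with $y,z$ in the same part as $x$, are $C^{1,1}$ and converge uniformly to $f$ as $\epsilon\to0$, by the theorem of Lasry and Lions [17]. By (4) they are constant on leaves.

The second rule is a weak form of Egorov's theorem, which we prove directly. It holds for all $t$, including times at which the lines involved have crossed.

**Proposition (Line Rule) 3.5.** *If $\rho\in\mathcal D$ and $x\sim y$, then*
$$x+t\nabla\rho(x)\sim y+t\nabla\rho(y)\qquad\text{for all }t\in\mathbb R .$$

*Proof.* Fix $t$. For $0<h<1$ define unitary operators
$$Z_h=e^{-ihtH/2}e^{i\rho/h},\qquad Z^0_h=e^{iht\Delta/2}e^{i\rho/h}.$$
The operator $U$ intertwines the operators $Z_h$ of the two generators, and also their adjoints. There are two steps.

1. We show that, as $h\to0$,
$$\|Z_hu-Z_h^0u\|\to0\qquad\text{for every }u\in L^2. \tag{5}$$
On a torus this follows from Duhamel's formula, since $q$ is bounded. On $\mathbb R^n$ it suffices to take $u\in C_c^\infty$. Put $\phi_s=e^{is\Delta}(e^{i\rho/h}u)$ for $|s|\le h|t|/2$. Then $\phi_s$ has two derivatives in $L^2$, and
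$$\|\nabla\phi_s\|\le C/h,\qquad \|x\phi_s\|\le\|xu\|+2|s|\,\|\nabla\phi_0\|\le C .$$
Let $\chi\in C_c^\infty$ equal one on a ball $\{|x|\le R\}$ containing the support of $u$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/R$. Then
$$(i\partial_s-H)(\chi\phi_s)=2\nabla\chi\cdot\nabla\phi_s+(\Delta\chi-q\chi)\phi_s$$
has norm at most $C/(Rh)+C_R$. Also $\|(1-\chi)\phi_s\|\le C/R$. Duhamel's formula bounds the norm in (5) by $C/R+hC_R$, with new constants. Let $h\to0$ and then $R\to\infty$.

2. For a character $f(x)=e^{ik\cdot x}$, a Fourier computation gives
$$\big((Z_h^0)^*fZ_h^0u\big)(x)=e^{ik\cdot x+iht|k|^2/2}\,e^{i(\rho(x+htk)-\rho(x))/h}\,u(x+htk).$$
This converges in $L^2$ to $f(x+t\nabla\rho(x))u(x)$. By Lévy's continuity theorem, the measures $|Z_h^0u|^2dx$ converge weakly to the image of $|u|^2dx$ under $x\mapsto x+t\nabla\rho(x)$. Polarization and (5) now show, for every bounded continuous $f$, that $Z_h^*fZ_h$ converges weakly to multiplication by $f(x+t\nabla\rho(x))$.

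If $f$ is real and shared, $U$ commutes with this limit. The limit is continuous, so it is constant on leaves. Such functions $f$ separate leaves. ∎

We record the resulting local structure. Put
$$N_x=\{\nabla\rho(x):\rho\in\mathcal D\},$$
and call $\dim N_x$ the *rank* of $x$. Let $x\sim y$. Differentiating $\rho$ along the two lines of Proposition 3.5 gives $|\nabla\rho(x)|=|\nabla\rho(y)|$. Hence $\nabla\rho(x)\mapsto\nabla\rho(y)$ is a well-defined linear isometry $A_{xy}$ of $N_x$ onto $N_y$, and
$$x+v\sim y+A_{xy}v\qquad\text{for all }v\in N_x. \tag{6}$$

The rank is lower semicontinuous and constant on leaves. The set $\Omega$ on which it is locally constant is open and dense, and by (4) it is saturated.

Near a point of $\Omega$ of rank $k$, choose $\rho_1,\dots,\rho_k\in\mathcal D$ with independent gradients and complete them to a coordinate box. Every $\rho\in\mathcal D$ has its gradient in their span, so it is constant on the slices where $\rho_1,\dots,\rho_k$ are constant. Within the box, the leaves are therefore exactly these slices, and $N_x$ is their normal space.

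## IV. Uniqueness of Generators

We first treat the periodic case. Straight lines on a torus return arbitrarily close to their starting points, and this forces the leaves to be flat.

**Lemma 4.1.** *Let $T$ and $T'$ be equivalent periodic Langevin generators. There are Cartesian coordinates $(v,z)$ and $(v,z')$ on the two covering spaces, with $v\in\mathbb R^k$, such that all points of $X$ with the same coordinate $v$ lie in one leaf. Moreover, $N_x=\mathbb R^k\times\{0\}$ for all $x\in\Omega$.*

*Proof.*

1. Let $\rho\in\mathcal D$, and let $x\in\Omega$ be a point where $\nabla\rho$ is differentiable. Denote its symmetric derivative by $S$, and put $\omega=\nabla\rho(x)$. Take $\xi\perp N_x$ and set $w=S\xi$. We claim that $w=0$.

   Choose a $C^1$ curve $c$ in the leaf of $x$ with $c(0)=x$ and $c'(0)=\xi$. Choose $t_j\to\infty$ such that $t_j\omega\to0$ in the torus. For fixed $s$ put $y_j=c(s/t_j)$, so that
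   $$\nabla\rho(y_j)=\omega+(s/t_j)w+o(1/t_j).$$
   The line rule gives $y_j+(t_j+t)\nabla\rho(y_j)\sim x+(t_j+t)\omega$. In the limit,
   $$x+sw+t\omega\sim x+t\omega\qquad\text{for all }s,t .$$
   Taking $t=0$ gives $|\nabla\rho(x+sw)|=|\omega|$. Differentiating $\rho$ in $t$ gives $\nabla\rho(x+sw)\cdot\omega=|\omega|^2$. Thus $\nabla\rho(x+sw)=\omega$ for all $s$, and $Sw=0$. It follows that $|w|^2=\xi\cdot Sw=0$.

2. By symmetry, the range of $S$ lies in $N_x$. Thus the Lipschitz local frame $\nabla\rho_1,\dots,\nabla\rho_k$ has, almost everywhere, all its derivatives in its own span. So $N_x$ is locally constant on $\Omega$. Near a point $x\in\Omega$, each $\rho\in\mathcal D$ then depends only on the component along $N_x$.

3. Fix $x\in\Omega$ and put $E=N_x$. Consider the vectors $z\in E^\perp$ such that $x+z\sim x$ and $\nabla\rho(x+z)=\nabla\rho(x)$ for all $\rho\in\mathcal D$. They form a closed set containing $0$. The set is also open in $E^\perp$, by step 2 and saturation of $\Omega$. So it is all of $E^\perp$.

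   By (6), $x+z+v\sim x+v$ for all $v\in E$ and $z\in E^\perp$. Hence $N_y\subseteq E$ at every point $y$ of the same torus. Exchanging the roles of $x$ and $y$ gives equality for $y\in\Omega$.

4. Choose $x\in\Omega\cap M$ and $x'\in M'$ with $x\sim x'$. Use them as origins and identify $N_x$ with $N_{x'}$ through $A_{xx'}$. The conclusion follows from step 3 and (6). ∎

Recall that a *crystallographic group* is a discrete group of rigid motions of $\mathbb R^k$ with compact quotient. Throughout, rigid motions include reflections.

**Theorem (Periodic Generators) 4.2.** *Two periodic Langevin generators, of any dimensions, are equivalent if and only if there are Cartesian coordinates $(v,z)$ and $(v,z')$ on their covering spaces, with $v\in\mathbb R^k$ and $k\ge0$, in which*
$$
\begin{aligned}
V(v,z)&=V_0(v)+V_1(z), & e(v,z)&=e^0(v)\quad\text{a.e.},\\
V'(v,z')&=V_0(v)+V_1'(z'),\qquad & e'(v,z')&=e^0(v)\quad\text{a.e.}
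\end{aligned}\tag{7}
$$
*Here $V_0$ and $e^0$ are invariant under a crystallographic group $\Gamma$ whose translations include the projections to $\mathbb R^k$ of both period lattices.*

*Proof.* Suppose that (7) holds. In both generators the coordinate $v$, taken modulo the translations in $\Gamma$, is the stationary Langevin diffusion with potential $V_0$. The outputs therefore agree.

Conversely, suppose that the generators are equivalent, and take the coordinates of Lemma 4.1. Proposition 3.4 gives the statement about $e$. If $k=0$ there is nothing more to prove. Otherwise we treat the potentials in three steps.

1. *The derivatives of $q$ normal to the leaves are shared.* Let $x_0=(v_0,0)\in\Omega\cap M$ and let $F$ be its leaf. Then $F$ is a compact flat submanifold of $X$, and $A_y:=A_{x_0y}$ is locally constant for $y\in F$. For small $\delta$, the map
   $$(w,y)\mapsto y+A_yw$$
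   is a Riemannian isometry from $\{w\in\mathbb R^k:|w|<\delta\}\times F$ onto the saturated set $\{d(\cdot,F)<\delta\}$. By (6) and the description of leaves near $x_0$, the leaves in this set are exactly the sets $\{w\}\times F$, provided $\delta$ is small enough. So every smooth compactly supported function of $w$, extended by zero, is shared.

   The smooth functions on a torus are those in the domain of every power of $H$. Hence $U$ preserves smoothness and commutes with $H$ on smooth functions. Let $\chi(w)$ and $\chi_1(w)$ be cutoffs with $\chi_1=1$ near the support of $\chi$. Then $U$ commutes with
   $$\chi\,[H,[H,\chi_1w_j]]=2\chi\,\partial_{w_j}q .$$
   Therefore
   $$\nabla q(y)\cdot A_yw\ \text{ is independent of }y\in F,\quad\text{for each }w\in\mathbb R^k. \tag{8}$$
   At all points with coordinate $v_0$, the map $A_y$ is the identity. Thus $\nabla_vq(v_0,z)=\nabla_vq'(v_0,z')$ for all $z,z'$. The admissible $v_0$ are dense, so
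   $$q=q_0(v)+q_1(z),\qquad q'=q_0(v)+q_1'(z')$$
   with bounded smooth summands.

2. *The group.* Let $\Gamma$ consist of the rigid motions $\gamma$ of $\mathbb R^k$ with $(\gamma v,0)\sim(v,0)$ for all $v$. It contains the projections of both period lattices, so its quotient is compact. Near an admissible $v_0$, distinct values of $v$ lie in distinct leaves. An element of $\Gamma$ close to the identity therefore fixes an open set and is the identity. So $\Gamma$ is crystallographic. It preserves $e^0$.

   At $y=(\gamma v_0,0)$ the map $A_y$ is the linear part of $\gamma$. By (8), $q_0\circ\gamma-q_0$ is constant. The constant is zero because $q_0$ is bounded.

3. *The ground states.* The translations in $\Gamma$ form a lattice $\Lambda_0$ that is normal in $\Gamma$. Let $\psi_0$ be the positive normalized ground state of $-\Delta+q_0$ on $\mathbb R^k/\Lambda_0$. By uniqueness it is $\Gamma$-invariant.

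   The function $q_1=q-q_0$ is invariant under the closure of the projection of $\Lambda$ to the $z$-space. The quotient by this closure is a flat torus, possibly a point. Let $\psi_1$ be the lift of the positive ground state of $-\Delta+q_1$ on that torus.

   Now $\psi_0\psi_1$ is a positive eigenfunction of $H$ on $M$, so it is a multiple of $\psi$. The same argument applies to $M'$, with the same $\psi_0$. Taking logarithms gives (7). ∎

This answers both questions of Ref. [1] for the whole periodic class.

**Corollary (Solution of Problem 2.2 on Tori) 4.3.** *For a periodic Langevin generator, the reduction and the causal-state reduction merge the same states. Equivalent periodic Langevin generators have isomorphic reductions. If both are minimal, an isometry of the tori carries one potential and measurement to the other.*

*Proof.* Take the group $\Gamma$ constructed above, using $T'=T$ for the first assertion. Let $\pi:X\to\mathbb R^k/\Gamma$ send a point to the orbit of its coordinate $v$. By (7), for a Borel set $A$ of orbits, $T(x,\pi^{-1}A\times\{a\})$ depends only on $\pi(x)$ and is the same for both generators. In particular, $\sigma_Q(T)\subseteq\sigma(\pi)$.

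If $x\sim y$ lie in $\Omega$, then (6) defines an element of $\Gamma$ taking the coordinate $v$ of $x$ to that of $y$. So $\pi(x)=\pi(y)$. By (4), density of $\Omega$ and continuity, $\pi$ is constant on every leaf.

Smooth $\Gamma$-invariant functions of $v$ are therefore shared. By Eq. (2) and Lemma 3.2, they are uniform limits of linear combinations of future probabilities. They also separate orbits. Hence $\sigma_Q(T)=\sigma(\pi)$, and both reductions merge exactly the fibers of $\pi$. The same holds for $T'$, so both generators reduce to the same generator on $\mathbb R^k/\Gamma$.

Finally, if $T$ is minimal, then $\pi$ is injective on $M$. There are then no coordinates $z$, and $\Gamma=\Lambda$. The same applies to $T'$. ∎

We turn to the confined case. Lines no longer recur, and leaves may be curved. We will use dilations instead, together with four geometric results.

A partition into closed sets is *equidistant* if the distance to each member is constant on every member. A compact set $C\subset\mathbb R^n$ has *positive reach* if every point $y$ near $C$ has a unique nearest point $p(y)\in C$.

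- **(G1)** Let $C$ be nonempty and compact with positive reach. Near $C$, the map $p$ is Lipschitz and $\frac12d(\cdot,C)^2$ has gradient $y-p(y)$. For $x\in C$ and short vectors $w$, we have $p(x+w)=x$ exactly when $w$ lies in the normal cone at $x$, the closed convex cone polar to the tangent cone. At some point of $C$ this cone is a linear subspace [18, Theorem 4.8 and Remark 4.15]. If it is a subspace at every point, the components of $C$ are $C^{1,1}$ submanifolds [19].
- **(G2)** Members of an equidistant partition of a Riemannian manifold have positive reach [13, Theorem 1.1].
- **(G3)** The connected components of the members of an equidistant partition of a round sphere again form an equidistant partition. This is a case of Lytchak's factorization theorem for submetries [20].
- **(G4)** If an equidistant partition of the unit sphere in $\mathbb R^n$ consists of connected $C^{1,1}$ submanifolds, then they are smooth [21, Theorem 1.5]. The algebra generated by the homogeneous polynomials constant on its members separates the members and is preserved by $\Delta$ [22, Theorem A].

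**Lemma 4.4.** *Let $T$ and $T'$ be equivalent confined Langevin generators. Let $C\subset X$ be compact and saturated, with both parts of positive reach. Then the set of points of $C$ whose normal cone is not a subspace is saturated.*

*Proof.* Composing $\frac12d(\cdot,C)^2$ with a suitable smooth function gives $\rho\in\mathcal D$ that agrees with it near $C$. The point $y-2\nabla\rho(y)$ is the reflection of $y$ through $p(y)$. By (G1), the normal cone at $x$ fails to be a subspace exactly when there are points $y$, arbitrarily near $x$, with $p(y)=x$ and with reflection strictly closer to $C$ than $y$.

Take such a $y$, and let $\tilde x\sim x$. By (4) there is $\tilde y\sim y$ with
$$|\tilde y-\tilde x|\le|y-x|=d(y,C)=d(\tilde y,C).$$
So $p(\tilde y)=\tilde x$. By the line rule, the reflections of $y$ and $\tilde y$ lie in one leaf, and hence at the same distance from $C$. ∎

**Theorem (Confined Generators) 4.5.** *Let $T$ and $T'$ be equivalent Langevin generators on $\mathbb R^n$ and $\mathbb R^{n'}$, both with bounded detectors. Then $n=n'$. If $T$ is minimal, there is a rigid motion $\gamma$ with $V'\circ\gamma=V$ and $e'\circ\gamma=e$ almost everywhere.*

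*Proof.* There are five steps.

1. *All leaves are compact.* For some $a$ and $c$, the set $\{e_a>c\}\cap M$ is bounded and has positive measure. The closure of the interior of $\{e_a>c\}$ is saturated, so some leaf $F$ has bounded intersection with $M$. Since $d(\cdot,F)$ is constant on leaves, every leaf does. The same argument applies to $M'$.

2. *There is a leaf with one point in each part.* We adapt the soul construction of Cheeger and Gromoll, as used for equidistant foliations by Boltner [23].

   Let $C_0=\{d(\cdot,F)\le1\}$. The union $O_R$ of all open balls of radius $R$ that miss $C_0$ is saturated, being the $R$-neighborhood of $\{d(\cdot,C_0)\ge R\}$. In each part of $X$, the set $\bigcap_RO_R$ contains the complement of the convex hull of $C_0$ and misses the interior of that hull. Taking the closure of its complement shows that the union of the two hulls is saturated.

   By Zorn's lemma there is a minimal nonempty compact saturated set $C$ with both parts convex. Suppose that one part is not a point. A point of a convex set lies on its relative boundary exactly when its normal cone is not a subspace. By Lemma 4.4, the union of the two relative boundaries is saturated. It is nonempty, so it meets both parts. The distance to it is constant on leaves and concave on each part of $C$. Its maximizers in $C$ form a strictly smaller set of the same kind, a contradiction.

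   Take the two points of $C$ as origins. Then $|x|$ is shared.

3. *The Laplacian and $q$ are shared separately.* For $\lambda>0$ put $D_\lambda u(x)=\lambda^{-n/2}u(x/\lambda)$, and likewise on $M'$. With $\rho=|x|^2/2$ and $t=\lambda-1$, the lens formula for the free Schrödinger equation reads
   $$e^{-i\rho/(h\lambda)}Z_h^0=D_\lambda\,e^{iht\Delta/(2\lambda)} .$$
   By (5), $e^{-i\rho/(h\lambda)}Z_h\to D_\lambda$ strongly. So $U$ commutes with dilations. In particular, dilations map leaves to leaves.

   As $\lambda\to\infty$, the operators
   $$\lambda^{-2}D_\lambda HD_\lambda^{-1}=-\Delta+\lambda^{-2}q(x/\lambda)$$
   converge to $-\Delta$ on the common core $C_c^\infty$, and hence in the strong resolvent sense. So $U$ intertwines the two Laplacians. Subtracting this relation from the one for $H$ gives $\langle u',Uqu\rangle=\langle q'u',Uu\rangle$ for test functions $u,u'$. Thus $\chi q$ is shared for every radial cutoff $\chi$, and $q$ is constant on leaves.

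   By the Trotter formula, $U$ also intertwines the oscillators $-\Delta+|x|^2$. Let $g'$ be the Gaussian ground state on $M'$, with eigenvalue $n'$. Since $\langle U^*g',\psi\rangle=\langle g',\psi'\rangle>0$, the number $n'$ is an eigenvalue of the oscillator on $M$. So $n'\ge n$, and by symmetry $n=n'$.

4. *Suppose that some $x\in M$ has rank $n$.* Choose $x'\sim x$ in $M'$. By (6), the rigid motion $\gamma(x+v)=x'+A_{xx'}v$ satisfies $\gamma y\sim y$ for all $y$. Hence $e'\circ\gamma=e$ and $q'\circ\gamma=q$. Since $\ker H$ is one-dimensional, $\psi'\circ\gamma=\psi$. This is the conclusion of the theorem.

5. *Suppose that every point of $M$ has rank less than $n$.* We show that $T$ is not minimal. Note that $n\ge2$, since $|x|^2\in\mathcal D$.

   By (G2), both parts of each leaf have positive reach. By (G1) and Lemma 4.4, all their normal cones are subspaces, so their components are $C^{1,1}$ submanifolds. The leaves in the unit sphere of $M$ form an equidistant partition, because spherical distance is an increasing function of chordal distance. By (G3), we may apply (G4) to the partition into their components.

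   The restrictions to the sphere of the polynomials in (G4) are dense among the square-integrable functions constant on these components, by the Stone–Weierstrass theorem. Those of bounded degree form finite-dimensional spaces invariant under the spherical Laplacian.

   Let $\mathcal G$ be the σ-algebra of Borel subsets of $M$ that agree almost everywhere with a Borel union of leaf components. Separation of variables and dilation invariance now show that $L^2(\mathcal G)$ reduces $\Delta$. It also reduces multiplication by $q$ and by $e_a$, and by the Trotter formula it reduces $H$. The simple ground state $\psi$ is not orthogonal to the radial functions, so $\psi\in L^2(\mathcal G)$.

   It follows that for $A\in\mathcal G$ the continuous function
   $$T(\cdot,A\times\{a\})=\psi^{-1}e^{-H}(e_a1_A\psi)$$
   is $\mathcal G$-measurable. Hence $\sigma_Q(T)\subseteq\mathcal G$. In a coordinate box in $\Omega\cap M$, a continuous $\mathcal G$-measurable function is constant on every slice, by Fubini's theorem. The reduction therefore merges all states in a slice. The slices have positive dimension, so $T$ is not minimal. ∎

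## V. Limits of Uniqueness

Corollary 4.3 needs no minimality assumption, whereas Theorem 4.5 does. The first example shows that the difference is real. It uses a transplantation of odd functions, in the spirit of isospectral constructions with mixed boundary conditions [24].

**Example 5.1 (Two Quartic Detectors).** *There are equivalent Langevin generators on $\mathbb R^4$, with the same harmonic potential and smooth binary bounded detectors, whose reductions are not isomorphic.*

Write points as $(x,y)\in\mathbb R^3\times\mathbb R$, and put $\zeta=y+i|x|=re^{i\theta}$. Let $V=r^2/2+\mathrm{const}$. Choose a nonzero $\eta\in C_c^\infty(0,\infty)$ with $0\le\eta\le\frac12$, and define $T^\pm$ by
$$e_1^\pm=\tfrac12\pm\eta(r)\cos4\theta,\qquad e_0^\pm=1-e_1^\pm .$$
These functions are smooth, since $r^4\cos4\theta=y^4-6y^2|x|^2+|x|^4$.

1. *The outputs agree.* Take a function of $(|x|,y)$, multiply it by $|x|$, and extend it to the $\zeta$-plane as an odd function of $\operatorname{Im}\zeta$. Up to a constant factor this operation is an isometry. It turns $H$ into the planar operator $H_0=-\Delta+r^2/4-2$, and $\psi$ into a multiple of $(\operatorname{Im}\zeta)g$, where $g=e^{-r^2/4}$.

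   For a fixed word and a real linear function $\ell$ on the plane, put
   $$B(\ell)=\langle \ell g,\;e^+_{a_1}e^{-H_0}\cdots e^{-H_0}e^+_{a_m}\,\ell g\rangle .$$
   The probability of the word under $T^+$ is a fixed constant times $B(\operatorname{Im}\zeta)$. Rotation by $\pi/4$ exchanges $e^+$ and $e^-$, so its probability under $T^-$ is obtained by rotating $\ell$ through $\pi/4$. But the quadratic form $B$ is invariant under rotation by $\pi/2$, and is therefore a multiple of $|\ell|^2$. The two probabilities are equal.

2. *The reductions differ.* Each reduction has a unique stationary law, because its state transition measures are mutually equivalent. An isomorphism would therefore preserve the stationary distribution of $P^me_1^\pm$, the probability that the $m$th future symbol is $1$.

   Now $2\cos4\theta=(\sin5\theta-\sin3\theta)/\sin\theta$ is a difference of spherical harmonics of degrees four and two. The lowest Hermite component of $\eta(r)\cos4\theta$ is thus $-c\,(3y^2-|x|^2)$ with $c>0$. Consequently
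   $$e^{2m}\big(P^me_1^\pm-\tfrac12\big)\longrightarrow\mp c\,(3y^2-|x|^2)\qquad\text{in }L^2(\mu).$$
   The variable $3y^2-|x|^2$ has third moment $8(27-3)\ne0$. So the two limits have different distributions. ∎

The next example keeps detailed balance and compactness but lets the mobility depend on the state. It uses differential operators with a common finite-dimensional invariant subspace, as in quasi-exactly solvable models [25].

**Example 5.2 (Undetermined Dimension).** *For each $k\ge2$ there is one three-symbol process that has a real-analytic minimal diffusive generator on every manifold*
$$S^1\times S^{p_1}\times\cdots\times S^{p_m},\qquad p_i\ge1,\quad\sum_i(p_i+1)=k .$$
*In each of these generators, distinct states have distinct future probabilities.* For $k=4$ the manifolds are the three-torus and $S^1\times S^3$.

Let $Y$ be the product of the unit spheres $S^{p_i}$, with normalized volume. Let $u_1,\dots,u_k$ be their Cartesian coordinates, those of $S^{p_i}$ multiplied by $\sqrt{p_i+1}$. Then $1,u_1,\dots,u_k$ are orthonormal. Denote their span by $E$.

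Define symmetric operators $J_0=-\sum_i\Delta_i/p_i$ and, for $u_j$ belonging to the $i$th sphere,
$$J_jf=u_jf+\frac{\operatorname{div}_i(u_j\nabla_if)}{p_i+1}+u_j\sum_{l\ne i}\frac{\Delta_lf}{p_l}.$$
The coordinates $y_j$ of a unit sphere $S^p$ satisfy $\Delta y_j=-py_j$ and $\nabla y_j\cdot\nabla y_l=\delta_{jl}-y_jy_l$. It follows that
$$J_01=0,\qquad J_0u_l=u_l,\qquad J_j1=u_j,\qquad J_ju_l=\delta_{jl}. \tag{9}$$
On $S^1\times Y$, with angle $\theta$ on the first factor, put
$$\mathcal H=-\partial_\theta^2+J_0+\epsilon\sum_{j=1}^k\cos(j\theta)\,J_j .$$
Choose $\epsilon>0$ so small that $\mathcal H$ is elliptic for each of the finitely many $Y$. Let $\psi>0$ be its normalized ground state, with eigenvalue $\lambda$.

The operator $L=-\psi^{-1}(\mathcal H-\lambda)\psi$ is the weighted Laplacian of the metric determined by the principal symbol, with invariant density $\psi^2$ relative to the product measure. Equation (1) holds with this reference measure and $H=\mathcal H-\lambda$. Use the measurement
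$$e=\tfrac16\,(2+\cos\theta,\;2+\sin\theta,\;2-\cos\theta-\sin\theta).$$

1. *The outputs agree.* The space $L^2(S^1)\otimes E$ reduces $\mathcal H$ and the $e_a$. It contains $\psi$, which is simple and not orthogonal to $1$. By (9), the restricted operators do not depend on $Y$. Neither do the coordinates of $\psi$, nor the probabilities (1).

2. *Future probabilities separate states.* We have $W\subseteq L^2(S^1)\otimes E$. The projection onto $W$ preserves smooth functions and commutes with $\mathcal H$, $\cos\theta$ and $\sin\theta$. Since $[\mathcal H,f(\theta)]=-2f'\partial_\theta-f''$, it commutes with $\partial_\theta$. It is therefore given by a constant matrix on $E$, which commutes with $J_0,\dots,J_k$. These act irreducibly by (9), so $W=L^2(S^1)\otimes E$.

   By Lemma 3.2, future probabilities determine $\cos\theta$, $\sin\theta$, $1/\psi$ and every $u_j/\psi$. Hence they determine the state. ∎

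A variant shows that the agreement of the two reductions in Corollary 4.3 also depends on constant mobility.

**Example 5.3 (Different Reductions).** Take $Y=S^1\times S^1$ with angles $\alpha,\beta$, and let $u_1=\sqrt2\cos\alpha$ and $u_3=\sqrt2\cos\beta$. Replace the last sum in $\mathcal H$ by $\cos\theta\,(J_1+J_3)$. The same argument gives
$$W=L^2(S^1)\otimes\operatorname{span}\{1,s\},\qquad s=\cos\alpha+\cos\beta .$$
So the causal states are the level sets of $(\theta,s)$.

The space $L^2(\sigma_Q(T),\mu)$ is $P$-invariant and hence spanned by eigenfunctions of $L$. Each of these is a multiple of its own image under $P$, so it agrees at merged states. By uniform convergence of eigenfunction expansions, so does every smooth function in that space.

These smooth functions form an $L$-invariant algebra. It contains $s$, and hence $\frac12L(s^2)-sLs$, which equals $\sin^2\alpha+\sin^2\beta$ at $\theta=\pi/2$. The states $(\frac\pi2,\frac\pi2,\frac\pi2)$ and $(\frac\pi2,0,\pi)$ thus have the same future probabilities but are not merged by the reduction. ∎

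## VI. Discussion

Equivalence of two reversible generators gives, at first, only a linear correspondence between them. Such a correspondence need not come from a map of states, and the examples exploit this. The distance and line rules show that it does respect a σ-algebra of internal events with a rigid geometry.

Additive noise is what connects that geometry to the potential. On a torus, recurrence makes the leaves flat, and a double commutator then isolates the gradient of $q$ across them. In Euclidean space, a bounded detector supplies a center, and dilations about it separate $q$ from the Laplacian. In either setting, any direction still hidden is one that the reduction of Ref. [1] removes.

The results have three limitations. They compare generators within one class, and do not exclude equivalent generators of other kinds. Theorem 4.5 leaves open unbounded detectors, such as half-spaces. Finally, the theorems concern the exact law of the output and give no error bounds for finite records.

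## VII. Application Areas

In statistical physics, overdamped dynamics with periodic coordinates describes particles in a periodic box and models of coupled rotors. For smooth interactions and constant mobility, Theorem 4.2 says that the full statistics of any one nonconstant measurement determine the energy landscape of all coordinates coupled to it, up to a rigid motion. Theorem 4.5 is the corresponding statement for a minimal trapped system observed through a finite detection volume.

Example 5.2 is a warning for attempts to count hidden degrees of freedom. Once the mobility may depend on the state, their number need not be a function of the observed process, even among reversible, analytic and minimal models.

In scenery reconstruction, constant $V$ in Theorem 4.2 shows that Brownian motion determines an almost everywhere continuous periodic coloring up to a rigid motion and directions along which it is constant. Example 5.1 shows that the analogous statement fails for the Ornstein–Uhlenbeck process in four dimensions.

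## VIII. Conclusion

The uniqueness of minimal generators anticipated in Ref. [1] holds within the class of periodic Langevin generators and within the class of confined Langevin generators with bounded detectors. In the periodic class the reduction also agrees with causal-state reduction, and observational equivalence is completely described by Eq. (7). Both properties fail for general reversible diffusions. The next problem is to classify the exceptional equivalences in Euclidean space, of which Example 5.1 is one, and to remove the restriction on the detector.

## References

[1] N. Ay and J. P. Crutchfield, Reductions of hidden information sources, J. Stat. Phys. 120 (2005); arXiv:math/0405425.

[2] D. Blackwell and L. Koopmans, On the identifiability problem for functions of finite Markov chains, Ann. Math. Statist. 28 (1957).

[3] H. Ito, S. Amari and K. Kobayashi, Identifiability of hidden Markov information sources and their minimum degrees of freedom, IEEE Trans. Inform. Theory 38 (1992).

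[4] J. Ruebeck, R. G. James, J. R. Mahoney and J. P. Crutchfield, Prediction and generation of binary Markov processes, arXiv:1708.00113.

[5] A. Lindquist and G. Picci, *Linear Stochastic Systems*, Springer (2015).

[6] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898 (1981).

[7] H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, Math. Systems Theory 10 (1977).

[8] F. den Hollander and J. E. Steif, Random walk in random scenery: a survey of some recent results, arXiv:math/0608219.

[9] R. Gross, Brownian motion can feel the shape of a drum, arXiv:2011.14153.

[10] A. Katchalov, Y. Kurylev and M. Lassas, *Inverse Boundary Spectral Problems*, Chapman & Hall/CRC (2001).

[11] T. Helin, M. Lassas, L. Oksanen and T. Saksala, Correlation based passive imaging with a white noise source, arXiv:1609.08022.

[12] M. I. Belishev, A unitary invariant of a semi-bounded operator in reconstruction of manifolds, J. Operator Theory 69 (2013).

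[13] V. Kapovitch and A. Lytchak, Structure of submetries, arXiv:2007.01325.

[14] A. Grigor'yan, *Heat Kernel and Analysis on Manifolds*, AMS (2009).

[15] A. Heller, On stochastic processes derived from Markov chains, Ann. Math. Statist. 36 (1965).

[16] D. Tataru, Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem, Comm. Partial Differential Equations 20 (1995).

[17] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986).

[18] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959).

[19] A. Lytchak, Almost convex subsets, Geom. Dedicata 115 (2005).

[20] A. Lytchak, *Allgemeine Theorie der Submetrien und verwandte mathematische Probleme*, dissertation, Bonn (2001).

[21] A. Lytchak and B. Wilking, Smoothness of submetries, arXiv:2411.15324.

[22] R. A. E. Mendes and M. Radeschi, Laplacian algebras, manifold submetries, and the inverse invariant theory problem, Geom. Funct. Anal. 30 (2020).

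[23] C. Boltner, On the structure of equidistant foliations of Euclidean space, arXiv:0712.0245.

[24] O. Parzanchevski and R. Band, Linear representations and isospectrality with boundary conditions, J. Geom. Anal. 20 (2010).

[25] A. V. Turbiner, Quasi-exactly-solvable problems and sl(2) algebra, Comm. Math. Phys. 118 (1988).
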